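\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[a4paper,textwidth=5.85in]{geometry}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the variance comparison between\\ targeted model selection and cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The risk of a possibly biased estimator can be estimated by comparing it with an unbiased benchmark, either on the full sample or by cross-validation. \citet[Theorem 3]{roth2020} states that the full-sample criterion has strictly smaller asymptotic variance than $K$-fold cross-validation if the candidate is asymptotically unbiased, and the same asymptotic variance otherwise.

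We give a short proof, valid in every dimension and for every $K \ge 2$. In the limit, the discrepancy seen on a fold is the full-sample discrepancy minus a Gaussian residual. The residuals sum to zero and are independent of the full-sample discrepancy, and both parts of the theorem follow. The argument needs no auxiliary inequalities. It also gives the exact variance gap and the asymptotic bias of both criteria.
\end{abstract}

\section{Introduction}

A causal parameter can often be estimated in several ways. Typically one estimator is trusted but noisy, while the others are more precise and rest on assumptions that may fail. To choose among them, one can estimate the mean-squared error of each candidate from its distance to the trusted estimator. We consider two ways of measuring this distance.

\paragraph*{Cross-validation.} The candidate is computed on a training set and the trusted estimator on the held-out fold. Their squared distance is averaged over the folds.

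\paragraph*{Targeted selection.} Both estimators are computed on all of the data. Their squared distance is corrected with estimated variances.

\medskip
The central comparison in \citet{roth2020}, Theorem~3 there, says that the second criterion is asymptotically never more variable than the first. This note derives it from the independence of the mean and the residuals of a Gaussian sample.

\subsection{Related work}

The cross-validation criterion is a $K$-fold form of a proposal of \citet{brookhart2006}. Targeted selection was introduced by \citet{roth2020} and is related to the focused information criterion \citep{claeskens2003}.

The view of cross-validation as a noisy version of a penalized criterion is due to \citet{efron2004}, who obtains a Rao--Blackwell relation between the two for prediction error. \citet{arlot2016} compute exact variances of cross-validation criteria in density estimation. \citet{liu2026} build artificial folds from Gaussian perturbations that are independent of the data and sum to zero; see also \citet{chatto2026}. In their analysis the zero sum removes a linear term, and the remaining excess variance is that of a Gaussian quadratic form. The same mechanism is at work below, with the perturbations supplied by the sample split itself. The facts we use about Gaussian sums of squares belong to the classical analysis of variance \citep{cochran1934}.

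The closest work is the proof in \citet{roth2020}, the only earlier proof known to us. It derives expansions of the two criteria, rotates coordinates to reduce to dimension one, and passes to Gaussian limits of the fold sums. It then regresses one Gaussian variable on the other, splits each variance into three terms, and compares the terms in three lemmas by expanding quadratic and quartic polynomials. We keep the passage to Gaussian fold sums. Theorem numbers and comments on that proof refer to the arXiv version; we have not compared them with the text of the journal version \citep{roth2024}.

\subsection{Our contribution}

We replace the rotation, the regression and the three lemmas by one linear identity, equation~\eqref{eq:key}. For an unbiased candidate, it shows that the limit of cross-validation is the limit of the targeted criterion plus an independent, non-constant random variable. For a biased candidate, it shows that the two limits coincide. The size of the variance gap and the two bias results of \citet[Theorems 1 and 2]{roth2020} come out along the way.

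Working with vectors throughout also avoids a gap in the original reduction to dimension one (Example~\ref{ex:dim}). The confidence intervals and the finite-sample bound in that paper are separate results about a modified criterion, and we do not treat them.

\subsubsection{Outline}

Section~\ref{sec:method} defines the criteria. Section~\ref{sec:theory} states and discusses the theorem. The complete proof is in Appendix~\ref{sec:proof}.

\section{Targeted model selection}\label{sec:method}

We recall the framework of \citet{roth2020}, keeping its notation.

\subsection{Setting and notation}

The sample $D=(D_1,\ldots,D_n)$ is i.i.d. For $g=0,\ldots,G$, the statistic $\hat\theta^{(g)}=\hat\theta^{(g)}(D)$ estimates a vector $\theta^{(g)}\in\mathbb{R}^d$. The target is $\theta^{(0)}$, so that $\hat\theta^{(0)}$ is the benchmark and candidate $g$ has risk
\[
  R(g)=\E\big[\|\hat\theta^{(g)}-\theta^{(0)}\|_2^2\big].
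\]
Fix $K\ge2$. Independently of the data, the sample is split into folds $D^{0,1},\ldots,D^{0,K}$ of sizes $n_1,\ldots,n_K$, where $n_k/n\to1/K$. The training set $D^{1,k}$ consists of the observations outside fold $k$. We write $\Rightarrow$ for weak convergence as $n\to\infty$. The asymptotic variance of a sequence is the variance of its weak limit.

\subsection{The methods}

Fix a candidate $g$. Its discrepancies from the benchmark, on the full sample and on fold $k$, are
\[
  \Delta=\hat\theta^{(g)}(D)-\hat\theta^{(0)}(D),
  \qquad
  \Delta_k=\hat\theta^{(g)}(D^{1,k})-\hat\theta^{(0)}(D^{0,k}).
\]
The targeted criterion and the cross-validation criterion are
\[
  \hat R(g)=\|\Delta\|_2^2+\frac{\|\hat\sigma^{(g)}\|_2^2-\|\hat\tau^{(g)}\|_2^2}{n},
  \qquad
  \tilde R(g)=\frac1K\sum_{k=1}^K\|\Delta_k\|_2^2 .
\]
The vectors $\hat\sigma^{(g)}$ and $\hat\tau^{(g)}$ contain estimated standard deviations, as specified in Assumption~\ref{ass}.

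\section{Theory}\label{sec:theory}

We first list the hypotheses, which are those of the original theorem, and then state the comparison with explicit variances.

\subsection{Assumptions}

\begin{assumption}\label{ass}
The following hold for $g=0,\ldots,G$.
\begin{enumerate}
\item There is a centered, square-integrable influence function $\psi^{(g)}$ with
\[
  \hat\theta^{(g)}-\theta^{(g)}=\frac1n\sum_{i=1}^n\psi^{(g)}(D_i)+e_g(n),
  \qquad \E\big[\|e_g(n)\|_2^2\big]=o(1/n).
\]
The joint covariance matrix of $\psi^{(0)},\ldots,\psi^{(G)}$ is positive definite.
\item For every coordinate $j$, in probability,
\[
  (\hat\sigma_j^{(g)})^2\to\Var(\psi_j^{(g)}),
  \qquad
  (\hat\tau_j^{(g)})^2\to\Var(\psi_j^{(g)}-\psi_j^{(0)}).
\]
\end{enumerate}
\end{assumption}

Here and below, moments of $\psi^{(g)}$ are those of $\psi^{(g)}(D_1)$.

\subsection{Comparison to cross-validation}

Put $\delta=\theta^{(g)}-\theta^{(0)}$ and $s_g=\E[\|\psi^{(g)}\|_2^2]$, and define
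\[
  A=\Cov\big(\psi^{(g)}-\psi^{(0)}\big),
  \qquad
  B=\Cov\Big(\psi^{(0)}+\frac{\psi^{(g)}}{K-1}\Big).
\]

\begin{theorem}[Asymptotic variance of the two criteria]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $K\ge2$ and $g\in\{0,\ldots,G\}$ be fixed.
\begin{enumerate}
\item If $\theta^{(g)}=\theta^{(0)}$, then
\[
  n\big(\hat R(g)-R(g)\big)
  \qquad\text{and}\qquad
  n\Big(\tilde R(g)-\frac{K}{K-1}R(g)-\frac Kn s_0\Big)
\]
have centered weak limits, with respective variances
\[
  2\tr(A^2)
  \qquad\text{and}\qquad
  2\tr(A^2)+2(K-1)\tr(B^2).
\]
The first variance is strictly smaller than the second.
\item If $\theta^{(g)}\neq\theta^{(0)}$, then $\sqrt n(\hat R(g)-R(g))$ and $\sqrt n(\tilde R(g)-R(g))$ both converge weakly to $\mathcal N(0,4\delta^\intercal A\delta)$. In particular, their asymptotic variances agree.
\end{enumerate}
\end{theorem}

The strict inequality and the equality of variances are Theorem~3 of \citet{roth2020}. That the limits are centered is the content of Theorems~1 and~2 there. The scalar $s_0$ is written $\Var(\psi^{(0)}(D_1))$ in that paper. Its Theorem~3 also prints a square on $\hat R(g)-R(g)$ in part~1, which is a misprint, as the proof there concerns the quantity above. The printed version follows too, since part~1 gives $n(\hat R(g)-R(g))^2\Rightarrow0$.

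Positive definiteness is used only to ensure $B\ne0$. Without it, the inequality is strict unless $\psi^{(g)}=-(K-1)\psi^{(0)}$ almost surely.

The original proof rotates coordinates so that $A$ is diagonal, and then takes the asymptotic variance of each criterion to be the sum of its coordinatewise variances. For cross-validation, this requires $B$ to be diagonal as well, which can fail.

\begin{example}[Coordinatewise variances need not add]\label{ex:dim}
Let $d=2$ and $K=3$. Let $\hat\theta^{(0)}$ and $\hat\theta^{(1)}$ be the sample means of independent centered Gaussian vectors $\psi^{(0)}$ and $\psi^{(1)}$ with
\[
  \Cov(\psi^{(0)})=\begin{pmatrix}2&1\\1&2\end{pmatrix},
  \qquad
  \Cov(\psi^{(1)})=\begin{pmatrix}2&-1\\-1&3\end{pmatrix}.
\]
Then $A=\operatorname{diag}(4,5)$, but $B_{12}=3/4$. Apply Theorem~\ref{thm:main} to the vector and to each coordinate. The asymptotic variance of cross-validation exceeds the sum of the coordinatewise variances by $8B_{12}^2=9/2$.
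\end{example}

In general the omitted term is $2(K-1)\sum_{j\ne l}B_{jl}^2$. It is nonnegative, which is why the original conclusion is unaffected.

\section{Conclusion}

Asymptotically, splitting the sample adds independent, zero-sum noise to the discrepancy between a candidate and the benchmark. For a biased candidate the criteria are linear in this noise to first order, and it cancels. For an unbiased candidate they are quadratic, and the noise leaves a between-fold sum of squares. Its variance, $2(K-1)\tr(B^2)$, is the whole gap between the two criteria.

\begin{thebibliography}{9}

\bibitem[Arlot and Lerasle(2016)]{arlot2016}
S.~Arlot and M.~Lerasle.
\newblock Choice of $V$ for $V$-fold cross-validation in least-squares density estimation.
\newblock \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Brookhart and van der Laan(2006)]{brookhart2006}
M.~Brookhart and M.~van der Laan.
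\newblock A semiparametric model selection criterion with applications to the marginal structural model.
\newblock \emph{Computational Statistics \& Data Analysis}, 50(2):475--498, 2006.

\bibitem[Chattopadhyay et~al.(2026)]{chatto2026}
S.~Chattopadhyay, S.~Liu, and S.~Panigrahi.
\newblock On the optimality of antithetic randomization for cross-validation.
\newblock \emph{arXiv preprint arXiv:2608.08089}, 2026.

\bibitem[Claeskens and Hjort(2003)]{claeskens2003}
G.~Claeskens and N.~Hjort.
\newblock The focused information criterion.
\newblock \emph{Journal of the American Statistical Association}, 98:900--916, 2003.

\bibitem[Cochran(1934)]{cochran1934}
W.~Cochran.
\newblock The distribution of quadratic forms in a normal system, with applications to the analysis of covariance.
\newblock \emph{Proceedings of the Cambridge Philosophical Society}, 30(2):178--191, 1934.

\bibitem[Efron(2004)]{efron2004}
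B.~Efron.
\newblock The estimation of prediction error: covariance penalties and cross-validation.
\newblock \emph{Journal of the American Statistical Association}, 99:619--632, 2004.

\bibitem[Liu et~al.(2026)]{liu2026}
S.~Liu, S.~Panigrahi, and J.~Soloff.
\newblock Cross-validation with antithetic Gaussian randomization.
\newblock \emph{Journal of the Royal Statistical Society: Series B}, qkag073, 2026. arXiv:2412.14423.

\bibitem[Rothenh\"ausler(2020)]{roth2020}
D.~Rothenh\"ausler.
\newblock Model selection for estimation of causal parameters.
\newblock \emph{arXiv preprint arXiv:2008.12892}, 2020. Version of July 2021.

\bibitem[Rothenh\"ausler(2024)]{roth2024}
D.~Rothenh\"ausler.
\newblock Model selection and inference for estimation of causal parameters.
\newblock \emph{Electronic Journal of Statistics}, 18(2):5449--5483, 2024.

\end{thebibliography}

\appendix

\section{Supplementary material}\label{sec:proof}

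We use the central limit theorem, Slutsky's lemma, the continuous mapping theorem, and the following formulas for $Y\sim\mathcal N(0,C)$:
\begin{equation}\label{eq:chi}
  \E[\|Y\|_2^2]=\tr C,\qquad \Var(\|Y\|_2^2)=2\tr(C^2).
\end{equation}
They hold because $\|Y\|_2^2$ is distributed as a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $C$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Average $\sqrt n\,(\psi^{(0)},\psi^{(g)})$ over each fold. By the central limit theorem, these $K$ independent averages converge jointly to i.i.d.\ centered Gaussian pairs $(X_k,Z_k)$, whose covariance is $K$ times that of $(\psi^{(0)},\psi^{(g)})$. With a bar denoting the mean over $k$, set
\[
  U=\bar Z-\bar X\sim\mathcal N(0,A),
  \qquad
  V_k=X_k+\frac{Z_k}{K-1}\sim\mathcal N(0,KB).
\]
An average over $D$ or $D^{1,k}$ is a weighted mean of fold averages, with asymptotically equal weights. So Assumption~\ref{ass}, applied to $D$, $D^{1,k}$ and $D^{0,k}$, gives $\sqrt n(\Delta-\delta)\Rightarrow U$ and, jointly in $k$,
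\begin{equation}\label{eq:key}
  \sqrt n(\Delta_k-\delta)\;\Rightarrow\;\frac{K\bar Z-Z_k}{K-1}-X_k\;=\;U-(V_k-\bar V).
\end{equation}
The residuals $V_k-\bar V$ sum to zero. Since $\Cov(U,V_k)$ does not depend on $k$, they are uncorrelated with $U$. All variables are jointly Gaussian, so the vector of residuals is independent of $U$. For the centering, Assumption~\ref{ass} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:risk}
  R(g)=\|\delta\|_2^2+2\delta^\intercal\E[e_g(n)]+\frac{s_g+o(1)}{n},
  \qquad \E[e_g(n)]=o(n^{-1/2}).
\end{equation}

\medskip\noindent
\textbf{Case 1: $\theta^{(g)}=\theta^{(0)}$.}
Here $nR(g)\to s_g$, while $\|\hat\sigma^{(g)}\|_2^2\to s_g$ and $\|\hat\tau^{(g)}\|_2^2\to\tr A$ in probability. Take squared norms in \eqref{eq:key} and average over $k$. The cross term vanishes because the residuals sum to zero, and we obtain
\[
  n\big(\hat R(g)-R(g)\big)\Rightarrow\|U\|_2^2-\tr A,
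  \qquad
  n\tilde R(g)\Rightarrow\|U\|_2^2+S,
  \qquad
  S=\frac1K\sum_{k=1}^K\|V_k-\bar V\|_2^2 .
\]
As $S$ is independent of $U$, the variance of the second limit exceeds that of the first by $\Var(S)$.

The stacked vector $K^{-1/2}(V_k-\bar V)_{k\le K}$ has covariance $P\otimes B$, where $P=I_K-\mathbf 1\mathbf 1^\intercal/K$ is a projection of rank $K-1$. By \eqref{eq:chi},
\[
  \Var(\|U\|_2^2)=2\tr(A^2),\qquad \Var(S)=2(K-1)\tr(B^2).
\]
The positive definiteness in Assumption~\ref{ass} gives $B\neq0$, also when $g=0$. Hence $\Var(S)>0$. Finally,
\[
  \E\big[\|U\|_2^2+S\big]=\tr A+(K-1)\tr B=\frac{K}{K-1}s_g+Ks_0,
\]
because the terms in $\E[\psi^{(0)\intercal}\psi^{(g)}]$ cancel. Thus both sequences in part~1 have centered limits.

\medskip\noindent
\textbf{Case 2: $\theta^{(g)}\neq\theta^{(0)}$.}
Now $R(g)=\|\delta\|_2^2+o(n^{-1/2})$ by \eqref{eq:risk}. Expand the squared norms in both criteria around $\delta$. The quadratic terms and the variance correction are $O_P(1/n)$, so
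\begin{align*}
  \sqrt n\big(\hat R(g)-R(g)\big)&=2\delta^\intercal\sqrt n(\Delta-\delta)+o_P(1),\\
  \sqrt n\big(\tilde R(g)-R(g)\big)&=2\delta^\intercal\frac1K\sum_{k=1}^K\sqrt n(\Delta_k-\delta)+o_P(1).
\end{align*}
Since the residuals in \eqref{eq:key} sum to zero, both converge weakly to $2\delta^\intercal U\sim\mathcal N(0,4\delta^\intercal A\delta)$.
\end{proof}

\end{document}
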